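# Selective risk control without stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Hu and Zhao showed that iterating the Benjamini–Yekutieli (BY) adjustment controls the average loss over selected tasks in any compound decision problem, provided that the data are independent and the selection is stable and contracting. We remove both conditions on the selection, weaken independence, and determine what this costs. For independent data and losses that increase with the nominal level, we give explicit levels that control the risk at $q$ in finite samples after *every* selection rule. If at least $n$ tasks are selected, the multiplier $q$ of the BY adjustment needs to be reduced by only $(1+o(1))\sqrt{2q/(\pi n)}$. For arbitrary bounded losses and data with dependence index $\rho$ (for Gaussian data, the top eigenvalue of the correlation matrix), the reduction is $(1+o(1))\sqrt{\rho q\log n/n}$. We also bound the risk of the unmodified adjustment after arbitrary selection. The bounds do not depend on the number of tasks, and we prove that their leading constants are optimal.

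*Keywords:* selective inference, false coverage rate, compound decision, fixed-point iteration, empirical process

## 1 Introduction

Suppose an analyst faces $m$ statistical tasks and, after looking at the data, reports on $R$ of them. Benjamini and Yekutieli (2005) proposed to account for this selection by constructing each reported confidence interval at level $qR/m$. Gao, Hu and Zhao (2024), henceforth GHZ, observed that the Benjamini–Hochberg (BH) procedure is the limit of repeating this adjustment. They extended the iteration to general bounded losses. Their main result (Theorem 1 and Corollary 1 there) shows that the iteration has risk at most $q$ under three conditions:

- **Independence:** different tasks use independent data.
- **Stability:** changing the data of a selected task, while it stays selected, has no effect on the rest of the selection.
- **Contraction:** a discarded task never returns.

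The last two conditions restrict the analyst. They can fail when tasks compete for a budget, and they cannot be checked when the selection is informal. For unstable rules, GHZ divide the level by $H_m=\sum_{k\le m}1/k$. This correction grows with $m$, and their proof of its validity requires the loss to increase with the level.

In this article we show that a far smaller correction suffices. With independent data and such monotone losses, any selected set of size $R\ge n$ may be analysed at level
$$
\left\{q-(1+o(1))\sqrt{\frac{2q}{\pi n}}\right\}\frac Rm ,
$$
where the $o(1)$ term vanishes as $n\to\infty$, uniformly in $m$. The constant cannot be improved. We begin with an example showing that some correction is needed.

### 1.1 The BY procedure after an unstable selection

Let $X_i\sim\mathcal N(\theta_i,1)$, $i=1,\dots,m$, be independent, and put $P_i=\Phi(X_i)$. The interval for $\theta_i$ at level $u$ is $(-\infty,\,X_i+\Phi^{-1}(1-u))$. It excludes zero exactly when $P_i\le u$. We call this the *normal location problem*, with non-coverage as the loss.

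An analyst wants to report her most promising parameter, but its interval at level $q/m$ covers zero. She notices that the BY intervals become shorter when more parameters are reported. So she adds runners-up to her list until the first interval excludes zero. That is, she selects the $R=\lceil mP_{(1)}/q\rceil$ smallest observations if $P_{(1)}\le q$, and nothing otherwise. This is an interval version of an example of Su (2018).

**Proposition 1.** *If all $\theta_i=0$, the false coverage rate (FCR) of this procedure satisfies*
$$
\mathrm{FCR}\ \ge\ \mathbb E\left[\frac{\mathbf 1\{R\ge1\}}{R}\right]\ \ge\ (1-q)^{m-1}qH_m .
$$

With $m=7$ and $q=0.05$, the FCR is already above $0.095$. The analyst gains because a single error matters in a short list. Our results say precisely how much she can gain with a long one.

### 1.2 Related work, contributions, and organization

Benjamini and Yekutieli (2005) and Benjamini and Bogomolov (2014) handle a *known* unstable rule by replacing $R$, for each selected task, with the smallest size obtainable by altering that task's data while keeping it selected. This size can be $1$ when $R$ is large. The harmonic correction and the shape functions of Blanchard and Roquain (2008) need no knowledge of the rule, but they pay for arbitrary dependence. Xu, Wang and Ramdas (2024) allow any selection at level $qR/m$, but only for intervals built from e-values. Closure methods for the false discovery rate (FDR) permit a post hoc choice among certified rejection sets (Xu et al., 2025; Goeman, 2026).

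The closest earlier results concern testing procedures that reject only p-values below $qR/m$, with independent null p-values. For these, Su (2018) proved $\mathrm{FDR}\le q+q\log(1/q)$ and identified the least favourable selection. Dwork, Su and Zhang (2021) bounded the contribution of the event $\{R\ge n\}$ to the FDR by $q+2\sqrt{q/n}$. We borrow their use of exponential spacings. We also use linear envelopes obtained from exponential martingales, as do Katsevich and Ramdas (2020), and we bound selection bias through exponential moments, in the spirit of Russo and Zou (2016).

Our contributions are as follows.

1. We prove a theorem that contains the guarantee of GHZ and allows stability to fail at any set of tasks with monotone losses, including all of them. It gives control at level $q$ with slightly smaller levels, and a risk bound for the original levels. Contraction is not needed.
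2. We obtain both kinds of guarantee for non-monotone losses and dependent data. This addresses the question about general losses under dependence raised in the discussion of GHZ.
3. We prove matching lower bounds, including the leading constants. In particular, for general monotone losses the constant $2$ of Dwork, Su and Zhang can be replaced by $1$, and the best asymptotic constant is $\sqrt{2/\pi}$.

Section 2 treats independent data and monotone losses, and Section 3 treats the general case. Section 4 gives the optimality results, and Section 5 discusses what remains open. Proofs not given in the text are in the Supplementary Materials.

## 2 Risk control after arbitrary selection

After fixing notation, we proceed in two steps:

1. reduce every problem with monotone losses to one about uniform p-values (Section 2.2);
2. control that problem for all sizes of the selected set at once (Section 2.3).

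### 2.1 Selective risks and stability

We use the framework of GHZ. Task $i\in[m]$ has data $X_i$, decision rules $d_i(X_i;u)$ indexed by a level $u\in[0,1]$, and a loss $\ell_i$ with values in $[0,1]$. Write $L_i(u)=\ell_i(d_i(X_i;u),\theta)$. We always assume that the individual rules are valid:
$$
\mathbb E\,L_i(u)\le u\qquad\text{for all }u\in[0,1].
$$
Our upper bounds hold for every $\theta$, so we omit it from the notation. The loss of task $i$ is *monotone* if $L_i(u)$ is non-decreasing in $u$. Examples are the type I error of a p-value test and the non-coverage of nested intervals.

The selected set $\mathcal S\subseteq[m]$ can be any random set. It may depend on all the data, on further data, and on decisions already made. Put $R=|\mathcal S|$. **Any ratio with denominator $R$ is zero when $R=0$.** If the level $u_k$ is used when $k$ tasks are selected, the selective risk is
$$
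r=\mathbb E\left[\frac1R\sum_{i\in\mathcal S}L_i(u_R)\right].
$$
We use the same definition when the level also depends on the task.

**Definition 1.** The selection is *stable at task $i$* if there is an $[m]$-valued random variable $R_i$, independent of $X_i$, such that $R=R_i$ on the event $\{i\in\mathcal S\}$.

With independent data, a rule that is stable in the sense of GHZ is stable at every task. Indeed, given the other data, all values of $X_i$ at which $i$ is selected yield the same size. We take $R_i$ to be that size, or $1$ if there is no such value.

### 2.2 From monotone losses to uniform p-values

**Lemma 1.** *Let $\mathcal A\subseteq[m]$ be a set of tasks with independent data and monotone losses, and let $u_1,\dots,u_m\in[0,1]$. On an extension of the probability space there are independent uniform variables $(U_i)_{i\in\mathcal A}$ such that*
$$
\mathbb E\left[\frac1R\sum_{i\in\mathcal S\cap\mathcal A}L_i(u_R)\right]\le
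\mathbb E\left[\frac1R\sum_{i\in\mathcal S\cap\mathcal A}\mathbf 1\{U_i\le u_R\}\right].
$$

For a collection of independent uniform variables, let $N(u)$ count those that are at most $u$. Lemma 1 yields a necessary and sufficient condition for a sequence of levels to be valid after every selection.

**Proposition 2.** *Fix $u_1,\dots,u_m$, and let $N$ be based on $m$ uniform variables. The largest selective risk, over all selection rules and all problems with independent data and monotone losses, is*
$$
\mathbb E\max_{k\in[m]}\frac{N(u_k)\wedge k}{k}.
$$

*Proof.* The upper bound is Lemma 1 with $\mathcal A=[m]$. In the normal location problem with $\theta=0$, we have $L_i(u)=\mathbf 1\{P_i\le u\}$ with uniform $P_i$. The bound is attained by finding the maximizing $k$ and selecting the $k$ smallest p-values. ∎

To bound this expectation we use the identity of Daniels (1945). For $p$ independent uniform variables, it states that
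$$
\mathbb P(W\ge x)=\frac1x\quad(x\ge1),\qquad\text{where } W=\sup_{0<u\le1}\frac{N(u)}{pu}. \tag{1}
$$
We need two further facts. The statistic in the first is due to Rényi (1953), and exact distributions of such statistics are classical (Csörgő, 1965). What we need is its mean.

**Lemma 2.** *Let $N$ be based on $p\ge1$ independent uniform variables.*

*(i) For $u_0\in(0,1]$, the variable $M=\sup_{u_0\le u\le1}N(u)/(pu)$ satisfies $M\ge1$ and*
$$
\mathbb EM=1+\int_{u_0}^1\frac{\mathbb E(N(u)-pu)_+}{pu^2(1-u)}\,du\ \le\ 1+\frac1{\sqrt{pu_0}} .
$$
*As $pu_0\to\infty$, we have $\mathbb EM\le1+(\sqrt{2/\pi}+o(1))/\sqrt{pu_0}$, uniformly in $p$.*

*(ii) For each $\lambda>1$ there is a random variable $Z\ge1$ such that*
$$
N(u)\le\lambda+puZ\quad\text{for all }u\in[0,1],\qquad \mathbb EZ\le1+\frac1{2(\lambda-1)}.
$$

### 2.3 From uniform p-values to selective risk control

Our adjustment has one multiplier for long lists and another for short ones. For an integer $n\ge1$ and numbers $0<a\le q$ and $0\le b\le a$, set
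$$
u_k=\begin{cases}ak/m,&k\ge n,\\ bk/m,&k<n.\end{cases} \tag{2}
$$

**Theorem 1** (Selective risk control without stability). *Let $\mathcal A\subseteq[m]$ be a fixed set of tasks with independent data and monotone losses, and put $\gamma=|\mathcal A|/m$. Suppose the selection is stable at every task outside $\mathcal A$.*

*(a) Give the tasks in $\mathcal A$ the levels (2), and give the other tasks the level $qR/m$. Then*
$$
r\le(1-\gamma)q+\gamma a+\sqrt{\frac{\gamma a}{n}}+\gamma b\log\frac1{\gamma a},
$$
*where the last term is zero if $\gamma=0$. In particular, when $\mathcal A=[m]$, we have $r\le q$ for every selection rule as soon as*
$$
a+\sqrt{a/n}+b\log(1/a)\le q. \tag{3}
$$

*(b) Give every task the unmodified level $qR/m$. Then*
$$
r\le q+\sqrt{2\gamma qh}+h,\qquad\text{where }h=\mathbb E\left[\frac{\mathbf 1\{\mathcal S\cap\mathcal A\ne\emptyset\}}{R}\right].
$$

*Proof.* For $i\notin\mathcal A$ we use the argument of Benjamini and Bogomolov (2014) and GHZ. Conditioning on $R_i$ gives
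$$
\mathbb E\left[\frac{\mathbf 1\{i\in\mathcal S\}L_i(qR/m)}R\right]\le\mathbb E\left[\frac{L_i(qR_i/m)}{R_i}\right]\le\frac qm .
$$
These tasks contribute at most $(1-\gamma)q$ in total, so we may assume $\gamma>0$. Replace the losses in $\mathcal A$ by the indicators of Lemma 1, and let $N$ count the $p=\gamma m$ uniform variables.

(a) Take $M$ from Lemma 2(i) with $u_0=1\wedge(an/m)$. If $R\ge n$, the contribution of $\mathcal A$ is at most $N(aR/m)/R\le\gamma aM$. If $1\le R<n$, it is at most $1\wedge\gamma bW$. Since $M\ge1$, in both cases it is at most
$$
\gamma aM+\big((1\wedge\gamma bW)-\gamma a\big)_+ .
$$
The first term has mean at most $\gamma a+\sqrt{\gamma a/n}$, by Lemma 2(i) if $u_0<1$ and because $M=1$ otherwise. By (1), the second has mean $\int_{\gamma a}^1(\gamma b/x)\,dx=\gamma b\log(1/(\gamma a))$.

(b) If $h=0$, the tasks in $\mathcal A$ contribute nothing. Otherwise, Lemma 2(ii) bounds their expected contribution by
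$$
\mathbb E\left[\mathbf 1\{\mathcal S\cap\mathcal A\neq\emptyset\}\frac{\lambda+\gamma qRZ}{R}\right]\le\lambda h+\gamma q+\frac{\gamma q}{2(\lambda-1)} .
$$
Now take $\lambda=1+\sqrt{\gamma q/(2h)}$. ∎

With $\mathcal A=\emptyset$, either part gives $r\le q$ at the BY levels. This recovers Theorem 2 of GHZ. It also recovers their Corollary 1, whose hypotheses make the converged selection stable (their Proposition 2). With $\mathcal A=[m]$, nothing is assumed about the selection. In that case, the choice $a=q$, $b=0$ bounds the contribution of $\{R\ge n\}$ by $q+\sqrt{q/n}$. The choice $a=b=q$, $n\to\infty$ extends Su's bound $q+q\log(1/q)$ to all monotone losses.

We now return to the iteration of GHZ. In round $t$, a set $\mathcal S^t$ is selected and decisions $\boldsymbol D^t$ are made for it. These decisions may then inform the choice of $\mathcal S^{t+1}$. The *post-selection risk* averages the losses of $\boldsymbol D^t$ over $\mathcal S^t$, and the *extra-selection risk* averages them over $\mathcal S^{t+1}$.

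**Corollary 1** (Extra-selection risk control without stability or contraction). *Suppose the data are independent, the losses are monotone, and (3) holds. Let $\mathcal S^1,\mathcal S^2,\dots$ be any random sets, and let $D_i^t=d_i(X_i;u_{|\mathcal S^t|})$ for $i\in\mathcal S^t$, with the levels (2). Then the post-selection risk at any finite random time $T$ is at most $q$. If $T$ is the first $t$ with $\mathcal S^{t+1}=\mathcal S^t$, and nothing is reported when there is no such $t$, then the extra-selection risk is at most $q$.*

*Proof.* Apply Theorem 1(a), with $\mathcal A=[m]$, to the reported set. The two risks coincide when $\mathcal S^{T+1}=\mathcal S^T$. ∎

The analyst may therefore restore discarded tasks, change her criteria between rounds, or choose among several fixed points. She may also control several losses on the same selected set, by applying the corollary to each with its own levels.

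### 2.4 Examples

**Example 1** (Improving the harmonic correction). Suppose $H_m\ge2\{1+\log(2/q)\}$, and choose
$$
b=\frac q{H_m},\qquad n=\left\lceil\frac{H_m^2}q\right\rceil,\qquad a=q\left\{1-\frac{1+\log(2/q)}{H_m}\right\}.
$$
Then $b\le q/2\le a$ and $\sqrt{a/n}\le b$, so (3) holds. These levels are never below the harmonic levels $qR/(mH_m)$. Once $R\ge H_m^2/q$, they equal $(1-o(1))\,qR/m$ as $m\to\infty$.

**Example 2** (Numerical values). For $q=0.1$, both $(a,b,n)=(0.06,\,0.007,\,200)$ and $(0.09,\,0.001,\,2000)$ satisfy (3), whatever the value of $m$. For comparison, the harmonic multiplier at $m=10^6$ is just below $0.007$. Su's bound allows a multiplier of about $0.02$ at all sizes.

**Example 3** (A follow-up budget). Let each task be a family of hypotheses. Suppose families are selected in order of evidence until a budget is spent, and the cost of following up a family is estimated from its own data. This rule is generally unstable, since the cost of one selected family affects how many others fit. If the loss is the family-wise error of the Bonferroni test, Theorem 1 applies. If the loss is the false discovery proportion of BH within the family, it is not monotone, and we need the next section.

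## 3 Non-monotone losses and dependent data

### 3.1 A measure of dependence

Under dependence, the BY levels can fail even after stable selection. For instance, BH can exceed its nominal FDR for correlated two-sided Gaussian tests (Dobriban, 2026). We measure dependence by the exponent in a Hölder-type inequality.

**Definition 2.** The data have *dependence index* $\rho\ge1$ if, for all bounded measurable $f_i\ge0$,
$$
\mathbb E\prod_{i=1}^mf_i(X_i)\le\prod_{i=1}^m\big\{\mathbb Ef_i(X_i)^\rho\big\}^{1/\rho}.
$$

Data with index $\rho$ also have every larger index. Three cases are useful.

- Independent data have index $1$.
- Suppose the tasks split into $\rho$ classes, with mutually independent data within each class. Then the index is $\rho$, by Hölder's inequality. This covers dependency graphs of maximum degree $\rho-1$, a model studied for the FDR by Nguyen and Fithian (2025).
- A Gaussian vector has index $\rho$ if the largest eigenvalue of its correlation matrix is at most $\rho$ (Chen, Dafnis and Paouris, 2015, Theorem 1). For correlations $\varphi^{|i-j|}$, one can take $\rho=(1+|\varphi|)/(1-|\varphi|)$ for all $m$.

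### 3.2 Method and risk control

Without monotonicity, each distinct level gives the analyst a fresh chance of a large loss. We limit the number of chances by rounding the size down. For an integer $n\ge4$, let $g(k)$ be the largest point not exceeding $k$ in the grid
$$
\{2^j:\ j\ge0,\ 2^j<n\}\ \cup\ \{n(1+n^{-1/2})^j:\ j\ge0\}.
$$
For $0<a\le q$ and $0\le b\le a$, set
$$
u_k=\begin{cases}a\,g(k)/m,&k\ge n,\\ b\,g(k)/m,&k<n.\end{cases} \tag{4}
$$
We also write $\psi(a,y)=a+\sqrt{2ay}+y/3$.

**Theorem 2** (Selective risk control for general losses under dependence). *Suppose the data have dependence index $\rho$. The following statements hold for all losses, monotone or not, and all selection rules.*

*(a) The levels (4) give $r\le q$ whenever*
$$
\psi\left(a,\ \frac{\rho\{1+\log(1+\sqrt n)\}}n\right)+b\lceil\log_2n\rceil\le q. \tag{5}
$$

*(b) If $\mathbb E[1/R]\le h$ for some $h\in(0,1]$, the unmodified levels $qR/m$ give*
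$$
r\le\psi\big(q,\rho h\kappa(h)\big),\qquad\text{where }\kappa(h)=1+\log\left\{e+\frac{\log(1+1/h)}h\right\}.
$$

Corollary 1 carries over with the same proof, using (4) and (5) in place of (2) and (3). For fixed $q$, if $\rho\log n/n\to0$, we can take $a\to q$ with $b>0$. So the levels for long lists are asymptotically those of GHZ, although none of their three conditions is assumed.

## 4 Optimality

Fix $q\in(0,1)$ and an integer $\rho\ge1$. Let $\mathcal M$ be the class of problems with independent data and monotone losses. Let $\mathcal G_\rho$ be the class with dependence index $\rho$ and arbitrary losses. For either class, we measure the cost of arbitrary selection in two ways.

Call $a$ *attainable at $n$* if, for every $m\ge n$, there are levels $u_1,\dots,u_m$ such that

- $u_k\ge ak/m$ for all $k\ge n$, and
- $r\le q$ for every problem in the class and every selection rule.

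Let $a^*(n)$ be the supremum of the attainable values. Next, let $\Delta(h)$ be the supremum of $r-q$ at the unmodified levels $qR/m$. This supremum is over all $m$, all problems in the class, and all selection rules with $\mathbb E[1/R]\le h$.

**Theorem 3** (The cost of arbitrary selection). *As $n\to\infty$ and $h\to0$,*
$$
\begin{aligned}
\text{for }\mathcal M:&\qquad q-a^*(n)\sim\sqrt{\frac{2q}{\pi n}},&\qquad\Delta(h)&\sim\sqrt{2qh};\\[2pt]
\text{for }\mathcal G_\rho:&\qquad q-a^*(n)\sim\sqrt{\frac{\rho q\log n}{n}},&\qquad\Delta(h)&\sim\sqrt{2\rho qh\log(1/h)}.
\end{aligned}
$$
*The asymptotics for $a^*(n)$ are achieved by levels of the forms (2) and (4), respectively.*

For $\mathcal M$, the lower bounds already hold in the normal location problem. Since the loss there is monotone, the restriction on $a$ applies to any method whose levels are at least $aR/m$ whenever $R\ge n$. This includes methods that know the selection rule or use randomized, data-dependent levels.

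The coefficient of the last term $h$ in Theorem 1(b) cannot be lowered either. In Proposition 1, take $m=\lfloor1/q\rfloor$ and let $q\to0$. Then $r\ge h\ge qH_m/e$, so $q+\sqrt{2qh}=o(h)$.

## 5 Discussion

Stability allows the BY levels to be used without change. Our results show that, for long lists, it has only a second-order effect on the levels one can afford. For short lists it matters more, as Proposition 1 shows, and the multiplier $b$ may be much smaller than $q$. When a rule is known to be stable and the data are independent, the original levels remain preferable.

Several questions remain. The constants in Theorem 3 are asymptotic, with $q$ and $\rho$ fixed. Proposition 2 could be used to calibrate other level sequences exactly for a given $m$, but we have not solved that design problem. We have also not determined the optimal cost for monotone losses under dependence, where the logarithm in Theorem 2 may be unnecessary. Finally, Theorem 2(a) requires a known upper bound on $\rho$.

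## References

Benjamini, Y., & Bogomolov, M. (2014). Selective inference on multiple families of hypotheses. *J. R. Stat. Soc. B*, 76, 297–318.

Benjamini, Y., & Yekutieli, D. (2005). False discovery rate–adjusted multiple confidence intervals for selected parameters. *J. Amer. Statist. Assoc.*, 100, 71–81.

Blanchard, G., & Roquain, E. (2008). Two simple sufficient conditions for FDR control. *Electron. J. Stat.*, 2, 963–992.

Chen, W.-K., Dafnis, N., & Paouris, G. (2015). Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Adv. Math.*, 280, 643–689.

Csörgő, M. (1965). Exact probability distribution functions of some Rényi type statistics. *Proc. Amer. Math. Soc.*, 16, 1158–1167.

Daniels, H. E. (1945). The statistical theory of the strength of bundles of threads. I. *Proc. R. Soc. Lond. A*, 183, 405–435.

Dobriban, E. (2026). The Benjamini–Hochberg procedure can fail to control the FDR for correlated two-sided Gaussian tests. arXiv:2607.12208.

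Dwork, C., Su, W. J., & Zhang, L. (2021). Differentially private false discovery rate control. *J. Privacy and Confidentiality*, 11(2). arXiv:1807.04209.

Gao, Z., Hu, W., & Zhao, Q. (2024). A constructive approach to selective risk control. arXiv:2401.16651.

Goeman, J. (2026). A uniform improvement of the Benjamini–Hochberg procedure via e-closure. arXiv:2606.01854.

Katsevich, E., & Ramdas, A. (2020). Simultaneous high-probability bounds on the false discovery proportion in structured, regression and online settings. *Ann. Statist.*, 48, 3465–3487.

Nguyen, D. T., & Fithian, W. (2025). Controlling the false discovery rate under a non-parametric graphical dependence model. arXiv:2506.24126.

Rényi, A. (1953). On the theory of order statistics. *Acta Math. Acad. Sci. Hungar.*, 4, 191–231.

Russo, D., & Zou, J. (2016). Controlling bias in adaptive data analysis using information theory. *Proc. AISTATS*.

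Su, W. J. (2018). The FDR-linking theorem. arXiv:1812.08965.

Xu, Z., Solari, A., Fischer, L., de Heide, R., Ramdas, A., & Goeman, J. (2025). Bringing closure to false discovery rate control: A general principle for multiple testing. arXiv:2509.02517.

Xu, Z., Wang, R., & Ramdas, A. (2024). Post-selection inference for e-value based confidence intervals. *Electron. J. Stat.*, 18. arXiv:2203.12572.

---

# Supplementary Materials

## A Technical proofs

### A.1 Section 1

**Proof of Proposition 1.** When $R\ge1$, we have $P_{(1)}\le qR/m$, so at least one reported interval misses its parameter. This gives the first inequality. For the second, note that for each $k\in[m]$,
$$
\mathbb P(R=k)=\int_{q(k-1)/m}^{qk/m}m(1-u)^{m-1}\,du\ge q(1-q)^{m-1}.
$$
Divide by $k$ and sum over $k$. ∎

### A.2 Section 2

**Proof of Lemma 1.** Let $V_i,V_i'$, $i\in\mathcal A$, be uniform variables, independent of one another and of the data and $\mathcal S$. Define
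$$
\tilde P_i=\min\{u_k:\ V_i\le L_i(u_k)\},\qquad\min\emptyset=1,
$$
and let $F_i$ be its distribution function.

Fix $u<1$. If no level is at most $u$, then $F_i(u)=0$. Otherwise, let $u'$ be the largest such level. By monotonicity, $\{\tilde P_i\le u\}=\{V_i\le L_i(u')\}$, so $F_i(u)=\mathbb EL_i(u')\le u$. Thus $F_i(u)\le u$ on $[0,1]$.

The randomized probability integral transform
$$
U_i=F_i(\tilde P_i-)+V_i'\{F_i(\tilde P_i)-F_i(\tilde P_i-)\}
$$
is uniform and satisfies $U_i\le F_i(\tilde P_i)\le\tilde P_i$. It is a function of $(X_i,V_i,V_i')$, so the $U_i$ are independent. For every $k$,
$$
\mathbf 1\{V_i\le L_i(u_k)\}\le\mathbf 1\{U_i\le u_k\}.
$$
Given the data and $\mathcal S$, the left side has mean $L_i(u_k)$. Put $k=R$, sum over $\mathcal S\cap\mathcal A$, divide by $R$, and take expectations. ∎

**Proof of Lemma 2(i).** Taking $u=1$ shows that $M\ge1$. Fix $x>1$. Since $N$ is non-decreasing and right-continuous, the set $\{u\in[0,1]:N(u)\ge xpu\}$ is closed. It contains $0$ but not $1$, so it has a largest element $u^*<1$. By maximality, $N(u^*)=xpu^*$. Hence $u^*$ is one of the points $w_j=j/(xp)$, $0\le j\le p$. Moreover, $\{M\ge x\}=\{u^*\ge u_0\}$.

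The event $\{u^*=w_j\}$ occurs exactly when $N(w_j)=j$ and $N(u)-j<xp(u-w_j)$ for all $u>w_j$. Given $N(w_j)=j$, the remaining $p-j$ points are uniform on $(w_j,1]$. By (1), the second requirement has conditional probability
$$
1-\frac{p-j}{xp(1-w_j)}=\frac{1-1/x}{1-w_j}.
$$
This formula also holds for $j=p$, where it equals one. Therefore
$$
\mathbb P(M\ge x)=\sum_{j=1}^p\mathbf 1\{w_j\ge u_0\}\,\mathbb P\{N(w_j)=j\}\,\frac{1-1/x}{1-w_j}.
$$
Integrate over $x>1$, substituting $u=j/(xp)$ in the $j$th term. Since $1-1/x=(j-pu)/j$ and $|dx|=j\,du/(pu^2)$, we obtain
$$
\mathbb EM-1=\int_{u_0}^1\sum_{j=1}^p\frac{(j-pu)_+\,\mathbb P\{N(u)=j\}}{pu^2(1-u)}\,du .
$$
This is the stated identity.

For the bounds, put $s=pu_0$, $\sigma^2=pu(1-u)$, and $\zeta=\mathbb E(N(u)-pu)_+/\sigma$. Then $\zeta=\mathbb E|N(u)-pu|/(2\sigma)\le1/2$. The substitution $v=(1-u)/(pu)$ gives
$$
\mathbb EM-1=\int_0^{(1-u_0)/s}\zeta\,v^{-1/2}\,dv\le s^{-1/2}.
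$$
Now fix $\eta\in(0,1)$. The range $v<\eta/s$ contributes at most $\sqrt{\eta/s}$. On the remaining range, $\sigma^2=(pu)^2v\ge\eta s$. Along any sequence of binomial laws whose variances tend to infinity, the central limit theorem and uniform integrability give $\zeta\to(2\pi)^{-1/2}$. The convergence is therefore uniform on that range, and in $p$, as $s\to\infty$. Hence
$$
\sqrt s\,(\mathbb EM-1)\le\sqrt\eta+\sqrt{2/\pi}+o(1).
$$
Let $\eta\to0$. ∎

**Proof of Lemma 2(ii).** Define
$$
Z=1\vee\max_{j\le p}\frac{(j-\lambda)_+}{pU_{(j)}}.
$$
If $N(u)=j\ge1$, then $U_{(j)}\le u$, so $j\le\lambda+puZ$. It remains to bound $\mathbb EZ$.

Let $\Gamma_1<\Gamma_2<\cdots$ be the arrival times of a unit-rate Poisson process $\Pi$. We may represent the order statistics as $U_{(j)}=\Gamma_j/\Gamma_{p+1}$. These ratios are jointly independent of $\Gamma_{p+1}$, and $\mathbb E[1/\Gamma_{p+1}]=1/p$. So, for $j\le p$,
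$$
\mathbb E\big[1/\Gamma_j\mid U_{(1)},\dots,U_{(p)}\big]=\frac1{pU_{(j)}}.
$$
By Jensen's inequality, $\mathbb EZ\le\mathbb EZ'$, where $Z'=1\vee\sup_{j\ge1}(j-\lambda)_+/\Gamma_j$.

For $s>0$, the process $\exp\{s\Pi(t)-(e^s-1)t\}$ is a nonnegative martingale with mean one. If $Z'>(e^s-1)/s$, this martingale exceeds $e^{s\lambda}$ at some time $\Gamma_j$. Ville's inequality gives
$$
\mathbb P\{Z'>(e^s-1)/s\}\le e^{-s\lambda}.
$$
The map $s\mapsto(e^s-1)/s$ increases from $1$ to $\infty$. So $Z'$ is stochastically dominated by $(e^\xi-1)/\xi$, where $\xi$ is exponential with rate $\lambda$. Consequently,
$$
\mathbb EZ'\le\sum_{j\ge0}\frac{\mathbb E\xi^j}{(j+1)!}=\sum_{j\ge0}\frac{\lambda^{-j}}{j+1}\le1+\frac1{2(\lambda-1)}.\qquad∎
$$

### A.3 Section 3

**Proof of Theorem 2.** Let $\Lambda(u)=\sum_{i=1}^mL_i(u)$. For $s>0$, convexity gives $\mathbb Ee^{sL_i(u)}\le1+u(e^s-1)$. Definition 2 with $f_i(X_i)=e^{sL_i(u)/\rho}$ then yields
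$$
\mathbb Ee^{s\Lambda(u)/\rho}\le\exp\{mu(e^s-1)/\rho\}. \tag{6}
$$
For $a,y>0$, define $s\in(0,3)$ by $1/s=1/3+\sqrt{a/(2y)}$. The inequality $e^s-1-s\le s^2/\{2(1-s/3)\}$ shows that, for this $s$,
$$
a(e^s-1)+y\le s\,\psi(a,y). \tag{7}
$$

(a) Put $\varepsilon=n^{-1/2}$ and $g_j=n(1+\varepsilon)^j$. Since $g(R)\le R$, the average loss over $\mathcal S$ is at most
$$
G+\sum_{j\ge0:\,2^j<n}\frac{\Lambda(b2^j/m)}{2^j},\qquad\text{where } G=\max_{j:\,g_j\le m}\frac{\Lambda(ag_j/m)}{g_j}.
$$
Here an empty maximum is zero. The sum has mean at most $b\lceil\log_2n\rceil$.

By Markov's inequality, (6) and (7), the $j$th term in $G$ exceeds $\psi(a,y)$ with probability at most $e^{-g_jy/\rho}$. Take $y=\rho t/n$ with $t\ge1$. Using $(1+\varepsilon)^j\ge1+j\varepsilon$ and $1/(1-e^{-x})\le1+1/x$, we get
$$
\mathbb P\{G>\psi(a,\rho t/n)\}\le\sum_{j\ge0}e^{-t(1+j\varepsilon)}\le(1+\sqrt n)\,e^{-t}.
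$$
The final bound also holds for $0\le t<1$, because it then exceeds one. So $G$ is stochastically dominated by $\psi\big(a,\rho\{\xi+\log(1+\sqrt n)\}/n\big)$, where $\xi$ is standard exponential. Since $\psi(a,\cdot)$ is concave, $\mathbb EG$ is at most the first term in (5).

(b) For $s>0$ and $k\in[m]$, define
$$
Y_k=\exp\left\{\frac{s\Lambda(qk/m)-qk(e^s-1)}\rho-hk\right\}.
$$
By (6), $\mathbb EY_k\le e^{-hk}$. Hence
$$
\mathbb E\left[\frac{Y_R}R\right]\le\sum_{k\ge1}\frac{e^{-hk}}k=\log\frac1{1-e^{-h}}\le\log(1+1/h).
$$
Let $c=e+h^{-1}\log(1+1/h)$. We have $\log x\le\log c-1+x/c$ for all $x>0$, and $\log c\ge1$. Therefore
$$
\mathbb E\left[\frac{\log Y_R}R\right]\le(\log c-1)h+\frac{\log(1+1/h)}c\le h\log c .
$$
On the event $\{R\ge1\}$,
$$
\frac s\rho\cdot\frac{\Lambda(qR/m)}R=\frac{q(e^s-1)}\rho+h+\frac{\log Y_R}R .
$$
Taking expectations gives $sr\le q(e^s-1)+\rho h\kappa(h)$. Now apply (7) with $a=q$ and $y=\rho h\kappa(h)$. ∎

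### A.4 Section 4

We construct one family of unfavourable selection rules for each class. Throughout, $q\in(0,1)$ is fixed and $B$ is a standard Brownian motion.

**Lemma A.1.** *Fix distinct $s_1,\dots,s_J>0$, a number $\lambda\ge0$, and a sequence $a_n\to q$. Let $\tau$ maximize $B(s)-\lambda s$ over $\{s_1,\dots,s_J\}$. Consider the normal location problem with $\theta=0$, $m=n^2$, and levels $a_nR/m$. For large $n$ there are selection rules with $R\in\{\lceil n/s_j\rceil:j\le J\}$ such that*
$$
n\,\mathbb E[1/R]\to\mathbb E\tau,\qquad r=a_n+\sqrt{q/n}\,\{\mathbb EB(\tau)+o(1)\}.
$$

*Proof.* Let $N$ count the p-values, and put
$$
k_j=\lceil n/s_j\rceil,\qquad N_j=N(a_nk_j/m),\qquad Y_j=\sqrt{n/q}\,(N_j/k_j-a_n).
$$
The $Y_j$ are centred. For $k_j\le k_l$,
$$
\operatorname{Cov}(Y_j,Y_l)=\frac{na_n(1-a_nk_l/m)}{qk_l}\to s_j\wedge s_l .
$$
The vector $(Y_j)$ is a sum of independent vectors of size $O(n^{-1/2})$. By the Lindeberg theorem, it converges in law to $(B(s_j))$.

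Let $I$ maximize $Y_j-\lambda s_j$, and select the $k_I$ smallest p-values. The limiting maximizer is almost surely unique, so $(s_I,Y_I)$ converges in law to $(\tau,B(\tau))$. The means also converge, because $\mathbb EY_I^2\le\sum_j\mathbb EY_j^2$ is bounded. This gives the first claim.

The average loss is $(N_I\wedge k_I)/k_I$. The inequality $(x-c)_+\le x^2/(4c)$, valid for $c>0$, shows that the truncation changes its mean by at most
$$
\sum_j\frac{\mathbb E(N_j-k_j)_+}{k_j}\le\sum_j\frac{\operatorname{Var}N_j}{4(1-a_n)k_j^2}=O(1/n).
$$
This gives the second claim. ∎

**Lemma A.2.** *Fix an integer $\rho\ge1$, numbers $\eta\in(0,1)$ and $0<\beta'<\beta<1$, and a sequence $a_n\to q$. The following holds for all large $n$, with $m=\rho n^4$. Let $\mathcal K\subseteq[n,(1+\eta)n]$ be a set of at least $n^\beta$ integers. Suppose the levels $u_k$, $k\in\mathcal K$, are distinct and satisfy $u_k\ge a_nk/m$. Then there are a problem in $\mathcal G_\rho$ and a selection rule with $R\in\mathcal K$ such that*
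$$
r\ge a_n+\sqrt{\frac{2\beta'\rho q\log n}{(1+\eta)n}} .
$$

*Proof.* Divide the tasks into $n^4$ independent blocks of size $\rho$. The tasks in a block share the same data, a vector of independent Bernoulli variables with means $a_nk/m$, $k\in\mathcal K$. By Hölder's inequality, the dependence index is $\rho$. Let the loss at level $u_k$ be coordinate $k$ of this vector, and let it be zero at all other levels. These individual rules are valid.

The total loss at level $u_k$ is $\rho Q_k$, where the $Q_k$ are independent binomial variables with means $\mu_k=a_nk/\rho$. Choose $\beta''\in(\beta',\beta)$ and put $z=\sqrt{2\beta''\log n}$.

A Poisson law with mean $\mu$ gives each integer $j\ge\mu$ mass at least
$$
\frac1{e\sqrt j}\exp\left\{-\frac{(j-\mu)^2}{2\mu}\right\}.
$$
This follows from $j!\le e\,j^{j+1/2}e^{-j}$ and $j\log(j/\mu)-j+\mu\le(j-\mu)^2/(2\mu)$. Sum this bound over the integers in $[\mu_k+z\sqrt{\mu_k},\ \mu_k+(z+1)\sqrt{\mu_k}]$. By Le Cam's inequality, the law of $Q_k$ is within total variation distance $n^4(a_nk/m)^2\le4n^{-2}$ of the Poisson law with the same mean. So, for an absolute constant $c_0>0$ and uniformly in $k\in\mathcal K$,
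$$
\mathbb P\big(Q_k\ge\mu_k+z\sqrt{\mu_k}\big)\ge c_0e^{-(z+1)^2/2}-4n^{-2}=n^{-\beta''-o(1)}.
$$
By independence, this event occurs for some $k\in\mathcal K$, except with probability at most $\exp(-n^{\beta-\beta''-o(1)})=o(1/n)$.

Choose such a $k$, or any $k\in\mathcal K$ if there is none. Select the $k$ tasks with the largest losses at level $u_k$. Outside the exceptional event, the average loss is
$$
1\wedge\frac{\rho Q_k}k\ \ge\ a_n+z\sqrt{\frac{\rho a_n}{(1+\eta)n}}
$$
for large $n$. The claim follows because $\beta''>\beta'$ and $a_n\to q$. ∎

**Proof of Theorem 3.** Note that any value below an attainable value is also attainable.

*The multiplier for $\mathcal M$.* Let $a_n=q-c\sqrt{q/n}$ with $c>0$, and use the levels (2) with $a=a_n$ and $b=0$. The proof of Theorem 1(a), with the asymptotic bound of Lemma 2(i), gives
$$
r\le a_n+\big(\sqrt{2/\pi}+o(1)\big)\sqrt{a_n/n},
$$
uniformly in $m\ge n$. So $a_n$ is attainable for large $n$ if $c>\sqrt{2/\pi}$.

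Now let $c<\sqrt{2/\pi}=\mathbb E\sup_{s\le1}B(s)$. Choose $s_1,\dots,s_J\in(0,1]$ with $\mathbb E\max_jB(s_j)>c$. For large $n$, Lemma A.1 with $\lambda=0$ gives a rule with $R\ge n$ and $r>q$ at the levels $a_nR/m$. Larger levels can only increase the loss, so $a_n$ is not attainable.

*The excess risk for $\mathcal M$.* The upper bound is Theorem 1(b). For the lower bound, take finite grids increasing to a dense subset of $(0,\infty)$. Let $\phi_J(\lambda)$ be the expected maximum of $B(s)-\lambda s$ over the $J$th grid. The supremum over all $s>0$ is exponential with rate $2\lambda$, so $\phi_J(\lambda)\to1/(2\lambda)$ by monotone convergence.

Let $\tau_J$ be the maximizer for $\lambda=1$. For every $\lambda>0$,
$$
\phi_J(\lambda)\ge\phi_J(1)-(\lambda-1)\,\mathbb E\tau_J .
$$
Let $J\to\infty$, and then let $\lambda\to1$ from each side. This gives $\mathbb E\tau_J\to1/2$, and hence $\mathbb EB(\tau_J)=\phi_J(1)+\mathbb E\tau_J\to1$.

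Given $\eta\in(0,1)$, fix a grid with $\mathbb E\tau_J<(1+\eta)/2$ and $\mathbb EB(\tau_J)>1-\eta$. Apply Lemma A.1 with $\lambda=1$, $a_n=q$, and $n=\lceil(1+\eta)/(2h)\rceil$. For small $h$ we get $\mathbb E[1/R]\le h$ and $r-q\ge(1-\eta)\sqrt{q/n}$. Thus
$$
\liminf_{h\to0}\frac{\Delta(h)}{\sqrt{2qh}}\ge\frac{1-\eta}{\sqrt{1+\eta}} .
$$
Let $\eta\to0$.

*The excess risk for $\mathcal G_\rho$.* The upper bound follows from Theorem 2(b), since $\kappa(h)\sim\log(1/h)$. For the lower bound, apply Lemma A.2 with $n=\lceil1/h\rceil$, $a_n=q$, and $\mathcal K$ equal to the set of all integers in $[n,(1+\eta)n]$. Any $\beta<1$ is allowed. Let $h\to0$, and then let $\beta'\to1$ and $\eta\to0$.

*The multiplier for $\mathcal G_\rho$.* Let $a_n=q-c\sqrt{\rho q\log n/n}$ with $c>0$. If $c>1$, then (5) holds for large $n$ with $a=a_n$ and $b=0$. Since $g(k)\ge k/(1+n^{-1/2})$ for $k\ge n$, we obtain $a^*(n)\ge a_n-O(n^{-1/2})$.

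Now let $c<1$, and suppose that $a_n$ is attainable for arbitrarily large $n$. Take such an $n$, and let $(u_k)$ be corresponding levels for $m=\rho n^4$. We first show that
$$
mu_k<qk+\sqrt k\qquad\text{for }n\le k\le2n. \tag{8}
$$
Suppose (8) fails at $k$. The normal location problem belongs to $\mathcal G_\rho$. In that problem, with $\theta=0$, always select the $k$ smallest p-values. Let $Q$ be binomial with $m$ trials and mean $\mu=qk+\sqrt k$, which is at most $k$ for large $n$. Then
$$
r\ge\frac{\mathbb E(Q\wedge k)}k\ge\frac{\mu-\mathbb E(Q-\mu)_+}k\ge\frac{\mu-\sqrt\mu/2}k>q .
$$
This contradicts the validity of the levels and proves (8).

Combining (8) with $mu_k\ge a_nk$ gives $|mu_k-qk|\le C\sqrt{n\log n}$ on $[n,2n]$, where $C$ does not depend on $n$. Hence $u_k\ne u_l$ whenever $k,l\in[n,2n]$ and $|k-l|>(2C/q)\sqrt{n\log n}$. For any $\eta\in(0,1)$ and $\beta<1/2$, the interval $[n,(1+\eta)n]$ therefore contains at least $n^\beta$ integers with distinct levels, once $n$ is large.

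Choose $\eta$ and $\beta'<\beta<1/2$ so that $2\beta'/(1+\eta)>c^2$. Lemma A.2 then gives a problem in $\mathcal G_\rho$ and a selection rule with $r>q$, a contradiction. So $a_n$ is not attainable for large $n$, which completes the proof. ∎
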